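# Between Half and Full Denoising: The Optimal Coefficient as a Function of Data Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step denoiser moves a noisy sample along the score by a fraction $\alpha$ of Tweedie's correction. In Wasserstein distance, $\alpha=1/2$ is known to suit smooth densities, and $\alpha=1$ Dirac measures and subspaces. We determine the optimal coefficient for densities that are continuous and positive, but rough. Under a mild condition at infinity, its only possible small-noise limit is $(1-2^{-s})/s$, where $s\in[0,1]$ is the Sobolev exponent of the square root of the density. The limit exists if and only if the Fisher information of the noisy data is regularly varying, and the limits that occur fill exactly the interval $[1/2,\log 2]$. The proof rests on a scalar moment equation, whose root is optimal up to a factor 2 for every distribution and noise level. At a given denoising loss, isotropic Gaussians have the smallest root. As a consequence, the Gaussian noise threshold above which full-denoising beats half-denoising is valid for all log-concave distributions.

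## 1 Introduction

Many score-based samplers first produce a noisy version of the data and end with one deterministic denoising step. Let $X\in\mathbb R^d$ be the data and $Y=X+\sigma Z$, with $Z$ an independent standard Gaussian vector. Beyler and Bach (2025) study the denoisers
$$\varphi_\alpha(y)=y+\alpha\sigma^2\nabla\log p_Y(y)$$
through the Wasserstein distance between the laws of $X$ and $\varphi_\alpha(Y)$. Full-denoising, $\alpha=1$, is the posterior mean. Half-denoising, $\alpha=1/2$, is due to Hyvärinen (2025). They prove that half-denoising has error $O(\sigma^4)$ under moment bounds on three derivatives of $\log p_X$, and that full-denoising is preferable for Dirac mixtures and subspaces.

Later work has sharpened both ends. For smooth densities, Liang (2025a,b) constructs corrections of higher order. For smooth closed manifolds, Zhang (2026) shows that full-denoising has error $\Theta(\sigma^2)$ and builds higher-order terminal maps. In another direction, García Trillos and Sen (2024) and Jaffe et al. (2025) constrain the law or the variance of the output.

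These results do not say how the best coefficient changes as regularity is lost. It could jump from $1/2$ to $1$, sweep the interval between them, or depend on fine details of the density. We therefore ask: *is the optimal $\alpha$ a function of the number of derivatives of the density, and if so, which function?*

**Contributions.**

- For continuous positive densities, we show that the only possible small-noise limit of the optimal coefficient is
$$a(s)=\frac{1-2^{-s}}{s},\qquad a(1)=\frac12,\qquad a(0)=\log 2,$$
where $s$ is the Sobolev exponent of $\sqrt{p_X}$. We characterize when the limit exists, and then compute the leading term of the error for all $\alpha$ (Section 4).
- For arbitrary distributions, we introduce a moment equation for $\alpha$ and prove that isotropic Gaussians have the smallest root at a given denoising loss. For log-concave data, half-denoising is then never optimal. Moreover, full-denoising beats it as soon as $\sigma^2>8\operatorname{tr}\operatorname{cov}(X)/d$, with a sharp constant (Section 3).
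- We deduce a rule for tuning $\alpha$ from samples without regularity assumptions, a problem raised by Beyler and Bach (2025). We also find the optimal coefficient for an intermediate step of a diffusion model (Section 5).

## 2 Notations

Throughout, $\mathbb E\|X\|^2<\infty$, the score is exact, and $t=\sigma^2$.

- $X_t=X+B_t$, with $B$ an independent Brownian motion, so that $Y=X_t$. Its law is $\mu_t$, its density is $p_t$, its entropy is $h(t)=-\int p_t\log p_t$, and its Fisher information is $I(t)=\mathbb E\|\nabla\log p_t(X_t)\|^2$.
- $u=t\log p_t$ and $v=\nabla u$, so that $\varphi_\alpha(y)=y+\alpha v(y)$.
- $r\in[0,1)$ is the normalized denoising loss, defined by $\mathbb E\|X-\varphi_1(Y)\|^2=r^2\sigma^2d$.
- $L=L(t)>0$ is the length of a full step: $L^2=\mathbb E\|v(Y)\|^2=t^2I(t)=(1-r^2)\sigma^2d$.
- $D_\alpha=W_2(\mathcal L(X),\mathcal L(\varphi_\alpha(Y)))$ is the error, and $w(t)=D_0^2$. Note that $|D_\alpha-D_\beta|\le|\alpha-\beta|L$.
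- $\alpha^*=\alpha^*(\sigma)$ is any minimizer of $D_\alpha$ over $[0,1]$.
- $a(\lambda)=\int_{1/2}^1x^{\lambda-1}dx$ for $\lambda\in\mathbb R$. This function is continuous and decreasing, and equals $(1-2^{-\lambda})/\lambda$ for $\lambda\ne0$.
- A positive function $f$ is *regularly varying* at $0$ with index $\rho$ if $f(xt)/f(t)\to x^\rho$ as $t\to0$, for all $x>0$.

## 3 A Moment Equation Locates the Optimal Coefficient

The results of this section hold at every noise level and do not require $X$ to have a density. All proofs are in Appendix B.

### 3.1 The Matching Coefficient

Since $\nabla^2u\succeq-\mathrm{Id}$, the map $\varphi_\alpha$ is the gradient of a smooth strongly convex function for $\alpha\in[0,1)$, hence a diffeomorphism. Define $\psi_\alpha$ and $g$ by
$$\psi_\alpha(\varphi_\alpha(y))=u(y)+\frac\alpha2\|v(y)\|^2,\qquad g(\alpha)=\mathbb E\,\psi_\alpha(X)-\mathbb E\,\psi_\alpha(\varphi_\alpha(Y)).\tag{1}$$
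The laws of $\varphi_\alpha(Y)$ form a Wasserstein geodesic, and $\psi_\alpha$ is its usual Hopf–Lax potential (Villani, 2009, Chapter 7). Thus $g$ compares the data with the output on a test function whose gradient is the direction of denoising.

**Lemma 1.** *The function $g$ is finite and continuous on $[0,1)$, and $g(\alpha)+\alpha L^2/2$ is nonincreasing. For $\alpha\in(0,1)$ and $\beta\in[0,1]$,*
$$D_\beta^2\ \ge\ (\alpha-\beta)^2L^2+\min\Big(\frac\beta\alpha,\frac{1-\beta}{1-\alpha}\Big)D_\alpha^2+2(\alpha-\beta)g(\alpha).\tag{2}$$

We call $\hat\alpha=\sup\{\alpha\in[0,1):g(\alpha)\ge0\}$ the *matching coefficient*. The next result shows that this set is nonempty. When $\hat\alpha<1$, it is the unique root of $g$.

### 3.2 Gaussian Variables are Extremal

For $X\sim\mathcal N(m,\tau^2\mathrm{Id})$, we have $r^2=\tau^2/(\tau^2+\sigma^2)$. The formulas of Beyler and Bach (2025, Section 3.1) can then be written
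$$D_\beta=|\alpha_G-\beta|\,L,\qquad\text{with }\ \alpha_G=\frac1{1+r}.$$
We define $\alpha_G$ by the same formula for any $X$.

**Proposition 2.** *For every $X$, we have $\hat\alpha\ge\alpha_G>1/2$. The equality $\hat\alpha=\alpha_G$ holds if and only if $X$ is an isotropic Gaussian or a constant. Moreover, for $0\le\beta\le\alpha_G$,*
$$D_\beta^2\ge(\alpha_G-\beta)^2L^2+\frac{\beta}{\alpha_G}D_{\alpha_G}^2.\tag{3}$$
*In particular, $L\le2D_0$.*

The proof uses a dimensional log-Harnack inequality, in the spirit of Bakry et al. (2012, 2015). Without its last term, (3) can also be derived from the dimensional evolution variational inequality of Erbar et al. (2015). The additional information here is the sign of $g(\alpha_G)$, which lets us compare two denoisers.

**Corollary 3.** *Let $X$ be log-concave, possibly supported on an affine subspace. Then $D_\alpha$ is strictly decreasing on $[0,\hat\alpha]$, so that $\alpha^*\ge\alpha_G>1/2$. Moreover,*
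$$D_{1/2}^2-D_1^2\ \ge\ \frac{\sigma^2d}{4}(1-r)(1-3r),$$
*with equality for isotropic Gaussians. In particular, $D_1<D_{1/2}$ whenever $\sigma^2>8\operatorname{tr}\operatorname{cov}(X)/d$.*

The crossing at $\sigma/\tau=\sqrt8$ found by Beyler and Bach for Gaussians is therefore the latest possible among log-concave distributions, in every dimension.

## 4 The Sobolev Exponent Sets the Optimal Coefficient for Continuous Densities

We now let $\sigma\to0$ under the following assumption.

**Assumption A.** *$X$ has a positive density $p$ with $\log p=f_1+f_2$, where $f_1$ has a Lipschitz gradient and $f_2$ is uniformly continuous.*

On bounded sets, this asks only for continuity and positivity. It allows Gaussian, exponential and polynomial tails, and $p$ may be nowhere differentiable.

### 4.1 The Error is Governed by an Average of the Fisher Information

Define
$$\bar\alpha(t)=\frac1{tI(t)}\int_{t/2}^tI(\theta)\,d\theta\ \ge\frac12,\qquad \varepsilon(t)=\sup_{t/2\le\theta\le t}\ \sup_y\ \theta\,\|\nabla^2\log p_\theta(y)\|_{\rm op}.$$

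**Lemma 4.** *Under Assumption A, $\varepsilon(t)\to0$ as $t\to0$.*

**Proposition 5.** *There is an absolute constant $C$ such that, for every $X$ and every $t$ with $\varepsilon=\varepsilon(t)\le1/2$,*
$$\big|D_\alpha^2-D_0^2-(\alpha^2-2\alpha\bar\alpha)L^2\big|\le C\varepsilon D_0^2\qquad(0\le\alpha\le1),\tag{4}$$
$$\big|g(\alpha)-(\bar\alpha-\alpha)L^2\big|\le C\varepsilon D_0^2\qquad(0\le\alpha<1).\tag{5}$$
*For almost every such $t$,*
$$\big|t\,w'(t)-\bar\alpha L^2\big|\le C\varepsilon D_0^2.\tag{6}$$

The noise level $t/2$ appears because $g(0)$ tests the data, at level $0$, against $\log p_t$. In the proof, we move these two levels towards each other until they meet.

### 4.2 The Small-Noise Limit

The *Sobolev exponent* of the data is
$$s=\sup\{\lambda\in[0,1]:\sqrt p\in H^\lambda(\mathbb R^d)\}.$$

**Lemma 6.** *For every density $p$, $s=\sup\{\lambda\le1: I(t)=O(t^{\lambda-1})\text{ as }t\to0\}$.*

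We can now state the main result.

**Theorem 7.** *Under Assumption A:*

1. *We always have*
$$\liminf_{\sigma\to0}\alpha^*(\sigma)\ \le\ a(s)\ \le\ \limsup_{\sigma\to0}\alpha^*(\sigma).$$
2. *$\alpha^*(\sigma)$ converges if and only if $I$ is regularly varying at $0$. In that case the index is $s-1$, the coefficients $\alpha^*$, $\hat\alpha$ and $\bar\alpha$ all tend to $a(s)$, and, uniformly in $\alpha\in[0,1]$,*
$$\frac{D_\alpha^2}{\sigma^4I(\sigma^2)}\ \longrightarrow\ \big(\alpha-a(s)\big)^2+a(s)\Big(\frac1{1+s}-a(s)\Big).\tag{7}$$
3. *In every dimension, the set of limits that occur is exactly $[1/2,\log2]$.*

**Remarks:**

- If $X$ has finite Fisher information, then $I$ has a finite positive limit and $\alpha^*\to1/2$. Conversely, $\alpha^*\to1/2$ forces $s=1$. The threshold for half-denoising is thus one derivative. No roughness allowed by Assumption A can produce a limit in $(\log2,1]$.
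- The constant term of (7) is positive for $s<1$, because $2^s<1+s$ on $(0,1)$ and $\log2<1$. All coefficients then have errors of the same order $\sigma^{1+s+o(1)}$, with the limiting ratios below. Half-denoising is no longer optimal, although it loses little.

| $s$ | $a(s)$ | $D_0/D_{\alpha^*}$ | $D_{1/2}/D_{\alpha^*}$ | $D_1/D_{\alpha^*}$ |
|---|---|---|---|---|
| $0$ | $0.693$ | $1.81$ | $1.08$ | $1.20$ |
| $1/2$ | $0.586$ | $2.87$ | $1.07$ | $2.15$ |
| $3/4$ | $0.541$ | $4.30$ | $1.05$ | $3.69$ |

- The generalized Gaussian density $p(x)\propto e^{-|x|^b}$ on $\mathbb R$, with $0<b<1/2$, has $\alpha^*\to a(b+1/2)$ (Appendix C).
- Assumption A cannot simply be removed. The uniform law on $[0,1]$ has $s=1/2$, but its optimal coefficient tends to about $0.625$ (Appendix C).

## 5 Consequences

### 5.1 Tuning the Coefficient from Data

Since $\theta^2I(\theta)=\theta d-\mathbb E\|X-\mathbb E[X|X_\theta]\|^2$, the coefficient $\bar\alpha$ is a function of the denoising loss between noise variances $\sigma^2/2$ and $\sigma^2$. In the setting of (7) with $s<1$, both $\bar\alpha$ and $\hat\alpha$ attain the optimal error up to a factor $1+o(1)$.

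The matching coefficient also has a guarantee for singular data. Given $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$, let
$$g_n(\alpha)=\frac1n\sum_{i=1}^n\big[\psi_\alpha(X^{(i)})-\psi_\alpha(\varphi_\alpha(Y^{(i)}))\big],\qquad\hat\alpha_n=\sup\{\alpha\in[0,1):g_n(\alpha)\ge0\},$$
with $\sup\emptyset=0$. Each term requires inverting $\varphi_\alpha$, which is a strongly convex problem, and one line integral of the score. The function $g_n$ is nonincreasing, so $\hat\alpha_n$ can be found by bisection.

**Proposition 8.** *For every $X$ and $\sigma$, we have $D_{\hat\alpha}\le2D_{\alpha^*}$. If $\alpha^*\in(0,1)$, then $D_{\hat\alpha}\le\sqrt2D_{\alpha^*}$. With probability at least $1-\delta$,*
$$D_{\hat\alpha_n}\le D_{\hat\alpha}+7\sigma\sqrt d\,(n\delta)^{-1/4}.$$

The number of samples needed to reach a given fraction of the noise size $\sigma\sqrt d$ does not depend on $d$. The closest method is that of Vacher and Vialard (2022), who select convex potentials with the semi-dual objective. Their guarantee concerns the error on the transport map, and its factor is a ratio of smoothness and strong convexity constants. That ratio is not uniformly bounded for the maps $\varphi_\alpha$.

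### 5.2 Denoising Diffusion Models

A deterministic step from noise variance $t$ to $\kappa t$, with $\kappa\in[0,1)$, has the form $y\mapsto y+\alpha(1-\kappa)t\nabla\log p_t(y)$. As shown by Beyler and Bach (2025, Section 6.3), the Euler scheme in $t$ uses $\alpha=1/2$, while DDIM uses $\alpha=1/(1+\sqrt\kappa)$.

**Corollary 9.** *Suppose that Assumption A holds and that $I$ is regularly varying. Fix $\kappa$ and apply the step to $X_t$. As $t\to0$, any $\alpha\in[0,1]$ minimizing the Wasserstein distance from the output to $\mu_{\kappa t}$ tends to*
$$\frac1{1-\kappa}\int_{(1+\kappa)/2}^1x^{s-1}\,dx.$$
*For $s<1$, this limit lies strictly between the Euler and DDIM coefficients.*

## 6 Conclusion

For continuous positive densities, the limiting optimal coefficient is an explicit function of one regularity exponent, increasing from $1/2$ to $\log2$ as derivatives are lost. For general data, a single moment equation gives a coefficient that is optimal up to a factor 2, and Gaussians are its extreme case.

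Our results concern one step with an exact score. The accumulation of errors over several steps remains to be studied for rough densities. We also do not know whether the threshold in Corollary 3 holds without log-concavity.

## Appendix A. Standard Facts

**(F1)** We have $\nabla^2u(y)=t^{-1}\operatorname{cov}(X\mid Y=y)-\mathrm{Id}$, by differentiating the Gaussian convolution twice.

**(F2)** The function $I$ is continuous, positive and nonincreasing, with $I(t)\le d/t$. De Bruijn's identity states that $h'=I/2$. Stam's inequality gives $d/I(t)\ge d/I(\theta)+t-\theta$ for $0<\theta\le t$ (see Dembo et al., 1991).

**(F3)** We have $W_2(\mu_\theta,\mu_t)\le\frac12\int_\theta^t\sqrt I$ for $0\le\theta\le t$. If $\nu$ has a finite second moment, then $t\mapsto W_2^2(\mu_t,\nu)$ is locally absolutely continuous. For almost every $t$, its derivative is $\mathbb E[(X'-X_t)\cdot\nabla\log p_t(X_t)]$, where $X'\sim\nu$ is optimally coupled with $X_t$. This derivative is at most $h(t)$ minus the entropy of $\nu$ (Ambrosio et al., 2008, Theorems 8.3.1 and 8.4.7, and Chapter 11).

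Since $h$ increases, $\theta\mapsto W_2(\mu_\theta,\mu_t)$ is therefore nonincreasing on $[0,t]$. Hence
$$W_2(\mu_\theta,\mu_{\theta'})\le2\sqrt{w(t)}\qquad\text{for }0\le\theta,\theta'\le t.\tag{8}$$

**(F4)** Let $f$ be continuous and regularly varying at $0$ with index $\rho$. Then the defining convergence is locally uniform and $f(t)=t^{\rho+o(1)}$. If $\rho>-1$, then $\int_0^tf\sim tf(t)/(1+\rho)$ (Bingham et al., 1987, Chapter 1).

**(F5)** Let $k$ be a probability density on $\mathbb R$. Every continuous $F\ge0$ with $F=F*k$ is a mixture of the exponentials $e^{\lambda z}$ for which $\int e^{-\lambda y}k(y)dy=1$ (Deny, 1960). If $k$ is supported in $[0,\infty)$, only $\lambda=0$ qualifies, so $F$ is constant.

## Appendix B. Proofs

For a coupling $(X',Y)$ of $\mu_0$ and $\mu_t$, write $c(\beta)=\mathbb E\|X'-\varphi_\beta(Y)\|^2$. By the gluing lemma, $D_\beta^2$ is the minimum of $c(\beta)$ over such couplings. Expanding the square gives
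$$c(\beta)=c(\alpha)+(\alpha-\beta)^2L^2+2(\alpha-\beta)A_\alpha,\qquad A_\alpha=\mathbb E\big[v(Y)\cdot(X'-\varphi_\alpha(Y))\big].\tag{9}$$

### B.1 Proof of Lemma 1

Let $H=\nabla^2u$. Differentiating (1) in $y$ and in $\alpha$ gives
$$\nabla\psi_\alpha\circ\varphi_\alpha=v,\qquad\nabla^2\psi_\alpha\circ\varphi_\alpha=H(\mathrm{Id}+\alpha H)^{-1},\qquad\partial_\alpha\psi_\alpha=-\tfrac12\|\nabla\psi_\alpha\|^2.\tag{10}$$
By (F1), the eigenvalues of $\nabla^2\psi_\alpha$ are at least $-1/(1-\alpha)$, and at most $1/\alpha$ when $\alpha>0$. So $\psi_\alpha$ is bounded below by a quadratic function. It is also bounded above, since $\psi_\alpha\le\psi_0=u$. Thus $g$ is finite, and
$$g(\alpha)=g(0)-\frac\alpha2L^2-\frac12\int_0^\alpha\mathbb E\|\nabla\psi_\beta(X)\|^2d\beta.\tag{11}$$
This proves the first assertion.

With $z=x-\varphi_\alpha(y)$, Taylor's formula gives
$$-\frac{\|z\|^2}{2(1-\alpha)}\le\psi_\alpha(x)-\psi_\alpha(\varphi_\alpha(y))-v(y)\cdot z\le\frac{\|z\|^2}{2\alpha}.\tag{12}$$
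Taking expectations under any coupling,
$$g(\alpha)-\frac{c(\alpha)}{2\alpha}\le A_\alpha\le g(\alpha)+\frac{c(\alpha)}{2(1-\alpha)}.$$
Choose a coupling optimal for $\beta$. Insert the left inequality in (9) if $\beta\le\alpha$, and the right one otherwise. Since $c(\alpha)\ge D_\alpha^2$, we obtain (2). ∎

### B.2 Proofs of Proposition 2 and Corollary 3

If $r=0$, then $X$ is constant, because the posterior and the prior have the same null sets. In that case $g(\alpha)=(1-\alpha)L^2/2$ and $D_\beta=(1-\beta)L$, and all the claims hold. Assume from now on that $r>0$.

*Proposition 2.* Let $\alpha=\alpha_G$ and $t_1=(1-\alpha)t$, so that
$$\frac{t_1}{\alpha t}=r,\qquad\alpha(1-r^2)=1-r.$$
We have $p_t(y)=\int p_{t_1}\,d\mathcal N(y,\alpha t\,\mathrm{Id})$. Changing the measure to $\mathcal N(x,t_1\mathrm{Id})$ and applying Jensen's inequality gives
$$\log p_t(y)\ge\mathbb E\log p_{t_1}(x+B_{t_1})-\frac{\|x-y\|^2}{2\alpha t}-\frac d2(r-1-\log r).\tag{13}$$
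The two subtracted terms form the Kullback–Leibler divergence between these Gaussians.

For $y=\varphi_\alpha^{-1}(x)$, definition (1) reads $\psi_\alpha(x)/t=\log p_t(y)+\|x-y\|^2/(2\alpha t)$. Therefore
$$\frac1t\mathbb E\,\psi_\alpha(X)\ge-h(t_1)-\frac d2(r-1-\log r),\qquad\frac1t\mathbb E\,\psi_\alpha(\varphi_\alpha(Y))=-h(t)+\frac d2(1-r).$$
Subtracting, $g(\alpha)/t\ge h(t)-h(t_1)+\frac d2\log r$. By (F2) and $d/I(t)=t/(1-r^2)$,
$$h(t)-h(t_1)\ge\frac d2\int_{t_1}^t\Big(\frac t{1-r^2}-(t-\theta)\Big)^{-1}d\theta=-\frac d2\log\big(1-\alpha(1-r^2)\big)=-\frac d2\log r.$$
Hence $g(\alpha_G)\ge0$. This gives $\hat\alpha\ge\alpha_G$, and (3) follows from (2).

If $\hat\alpha=\alpha_G$, then $g(\alpha_G)=0$, so (13) is an equality for at least one pair $(x,y)$. Equality in Jensen's inequality makes $p_{t_1}$ proportional to a ratio of two isotropic Gaussian densities. Thus $X_{t_1}$ is an isotropic Gaussian, and so is $X$, by characteristic functions. Conversely, for such an $X$ we have $\varphi_{\alpha_G}(Y)\sim X$, so $g(\alpha_G)=0$. ∎

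*Corollary 3.* By Prékopa's theorem, $p_t$ is log-concave. By (10), $\psi_\alpha$ is then concave, so $A_\alpha\ge g(\alpha)$ under every coupling. Let $\alpha<1$ with $\alpha\le\hat\alpha$, so that $A_\alpha\ge0$. Applying (9) with a coupling optimal for $\beta$, and then with one optimal for $\alpha$, gives
$$D_\beta^2\ge D_\alpha^2+(\alpha-\beta)^2L^2\quad(\beta\le\alpha),\qquad D_\beta^2\le D_\alpha^2+(\alpha-\beta)^2L^2\quad(\beta\ge\alpha).$$
The first inequality and the continuity of $D_\alpha$ give strict monotonicity. Using both inequalities with $\alpha=\alpha_G$,
$$D_{1/2}^2-D_1^2\ge\Big(\alpha_G-\frac34\Big)L^2=\frac{\sigma^2d}4(1-r)(1-3r).$$
Both are equalities for isotropic Gaussians.

Finally, let $\tau^2=\operatorname{tr}\operatorname{cov}(X)/d$. Comparing the posterior mean with the best scalar shrinkage towards $\mathbb EX$ gives $r^2\le\tau^2/(\tau^2+\sigma^2)$. So $\sigma^2>8\tau^2$ implies $r<1/3$. ∎

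### B.3 Proofs of Lemma 4, Proposition 5 and Lemma 6

*Lemma 4.* Let $K$ be the Lipschitz constant of $\nabla f_1$, and $\omega_2$ the modulus of continuity of $f_2$. For $tK\le1/2$, let $x_y$ maximize $f_1(x)-\|x-y\|^2/(2t)$. Given $Y=y$, the variable $(X-x_y)/\sqrt t$ has a density proportional to $\exp(-\|z\|^2/2+R(z))$, where
$$|R(z)|\le tK\|z\|^2/2+\omega_2(\sqrt t)(1+\|z\|).$$
This bound does not depend on $y$. By dominated convergence, the covariance of this variable tends to $\mathrm{Id}$ uniformly in $y$. We conclude with (F1). ∎

*Proposition 5.* All implied constants in this proof are absolute. We first show that
$$g(0)=\bar\alpha L^2+O(\varepsilon D_0^2).\tag{14}$$
The heat equation gives $\partial_\theta\log p_\theta=\frac12\Delta\log p_\theta+\frac12\|\nabla\log p_\theta\|^2$. Apply Itô's formula to $\log p_{t-\theta}(X_\theta)$ for $0\le\theta\le t/2$. The scores involved are uniformly Lipschitz, so the stochastic integral has mean zero. We obtain
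$$\mathbb E\log p_t(X)=-h(t/2)+\frac12\int_{t/2}^t\tilde I(\theta)\,d\theta,\qquad\tilde I(\theta)=\mathbb E\|\nabla\log p_\theta(X_{t-\theta})\|^2.$$
Adding $h(t)$ and using de Bruijn's identity yields the exact formula
$$g(0)=\frac t2\int_{t/2}^t\big(I(\theta)+\tilde I(\theta)\big)\,d\theta.$$
For $\theta\in[t/2,t]$, the field $\nabla\log p_\theta$ is $(2\varepsilon/t)$-Lipschitz. By (8),
$$\Big|\sqrt{\tilde I(\theta)}-\sqrt{I(\theta)}\Big|\le\frac{2\varepsilon}tW_2(\mu_{t-\theta},\mu_\theta)\le\frac{4\varepsilon D_0}t.$$
Proposition 2 and (8) also give $\theta\sqrt{I(\theta)}\le2\sqrt{w(\theta)}\le4D_0$. Hence $\tilde I(\theta)-I(\theta)=O(\varepsilon D_0^2/t^2)$. Since $t\int_{t/2}^tI=\bar\alpha L^2$, this proves (14).

Next, $\|\nabla^2u\|_{\rm op}\le\varepsilon$, so Taylor's formula gives $|A_0-g(0)|\le\varepsilon c(0)/2$ under every coupling. By (9),
$$(1-\varepsilon)c(0)\le c(\alpha)+2\alpha g(0)-\alpha^2L^2\le(1+\varepsilon)c(0).$$
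Taking infima over couplings and using (14) proves (4). By (F3), $tw'(t)=A_0$ for a coupling optimal at $\alpha=0$, which proves (6).

Finally, (10) shows that $\nabla\psi_\beta$ is $2\varepsilon$-Lipschitz and that $\mathbb E\|\nabla\psi_\beta(\varphi_\beta(Y))\|^2=L^2$. Since $L\le2D_0$ and $D_\beta\le D_0+L\le3D_0$, we get $\mathbb E\|\nabla\psi_\beta(X)\|^2=L^2+O(\varepsilon D_0^2)$. Now (5) follows from (11) and (14). ∎

*Lemma 6.* Let $\omega(\sigma)=\sup_{\|z\|\le\sigma}\|\sqrt{p(\cdot+z)}-\sqrt p\|_{L^2}$. By the difference characterization of Sobolev spaces, $s$ is the supremum of the $\lambda\in[0,1]$ such that $\omega(\sigma)=O(\sigma^\lambda)$. We show that this bound is equivalent to $I(t)=O(t^{\lambda-1})$. Both hold for $\lambda=0$, so let $\lambda\in(0,1]$.

Let $Z,Z'$ be independent standard Gaussian vectors, $q=\sqrt{p(y+\sigma Z)}$ and $q'=\sqrt{p(y+\sigma Z')}$. Then
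$$\sigma\nabla p_t(y)=\tfrac12\mathbb E[(Z-Z')(q-q')(q+q')],\qquad\mathbb E(q+q')^2\le4p_t(y).$$
Apply the Cauchy–Schwarz inequality, divide by $p_t(y)$ and integrate in $y$. Since $\omega(x\sigma)\le(1+x)\omega(\sigma)$, this gives
$$tI(t)\le\mathbb E\big[\|Z-Z'\|^2\,\omega(\sigma\|Z-Z'\|)^2\big]\le C_d\,\omega(\sigma)^2,$$
which proves one implication.

Conversely, suppose that $I(t)=O(t^{\lambda-1})$. Write $p_t$ as the convolution of $p_{t/2}$ with a Gaussian, and put one derivative on each factor:
$$\frac{\Delta p_t}{p_t}(X_t)=-\frac2t\,\mathbb E\big[\nabla\log p_{t/2}(X_{t/2})\cdot(X_t-X_{t/2})\,\big|\,X_t\big].$$
By Jensen's inequality and independence, this variable has second moment at most $2I(t/2)/t$. So $\|\partial_t\sqrt{p_t}\|_{L^2}=O(t^{\lambda/2-1})$, and integrating gives $\|\sqrt{p_t}-\sqrt p\|_{L^2}=O(\sigma^\lambda)$. Therefore
$$\omega(\sigma)\le2\|\sqrt{p_t}-\sqrt p\|_{L^2}+\frac\sigma2\sqrt{I(t)}=O(\sigma^\lambda).\qquad∎$$

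### B.4 Proof of Theorem 7

Steps 1 and 4 adapt classical tools of Mercerian theory, namely Pólya peaks and passage to a convolution equation (Bingham et al., 1987, Chapters 2 and 5). The additional difficulty is that the remainder in (4) is small relative to $D_0^2$, which can be much larger than $L^2$. We therefore introduce
$$\mathcal T=\{t>0:\sqrt{w(t)}\le2L(t)\}.$$
By Lemma 4 and (4),
$$\alpha^*=\min(1,\bar\alpha)+o(1)\qquad\text{as }t\to0\text{ in }\mathcal T.\tag{15}$$

**Step 1: the lower limit.** Fix $\lambda\in(-1/2,s)$. By Lemma 6, $t^{1-\lambda}I(t)\to0$, so this function attains its maximum on $(0,1/n]$ at some $t_n$. Thus $I(\theta)\le I(t_n)(\theta/t_n)^{\lambda-1}$ for $\theta\le t_n$. By (F3) and the definition of $\bar\alpha$,
$$\sqrt{w(t_n)}\le\frac{L(t_n)}{1+\lambda},\qquad\frac12\le\bar\alpha(t_n)\le a(\lambda).$$
So $t_n\in\mathcal T$, and $\mathcal T$ accumulates at $0$. Using (15) and letting $\lambda\uparrow s$, we get $\liminf\alpha^*\le a(s)$. We also get $\limsup\alpha^*\ge1/2$, which completes part 1 when $s=1$.

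**Step 2: the upper limit.** Let $s<1$, and suppose that $\limsup\alpha^*<a(s)$. Choose $\lambda\in(s,1)$ and $\eta>0$ such that $\alpha^*+2\eta\le a(\lambda)$ for all small $t$. Since $a(\lambda)<1$, we have $D_{\alpha^*}\le D_{\alpha^*+2\eta}$. By (4), this gives $\bar\alpha L^2\le(\alpha^*+\eta)L^2+o(w)$. Hence there is $t_0>0$ such that
$$\frac1t\int_{t/2}^tI\le(a(\lambda)-\eta)I(t)+\frac\eta8\,\frac{w(t)}{t^2}\qquad(t\le t_0).\tag{16}$$

For $N\ge1$, let $m(t)=\min(t^{-\lambda},Nt^{1/2})$ and $M=\int_0^{t_0}Im$. This integral is finite by (F2). For $\theta\le t$,
$$(t/\theta)^{-\lambda}\le m(t)/m(\theta)\le(t/\theta)^{1/2}.$$
Integrate (16) against $m$ over $(0,t_0)$. By Fubini's theorem and $\int_1^2x^{-\lambda-1}dx=a(\lambda)$, the left side is at least
$$a(\lambda)\int_0^{t_0/2}Im\ \ge\ a(\lambda)M-C_0,\qquad C_0=\int_{t_0/2}^{t_0}I(t)t^{-\lambda}dt.$$
For the right side, (F3) gives $\sqrt{w(t)}/t\le\frac12\int_0^1\sqrt{I(xt)}\,dx$, and a change of variables gives $\int_0^{t_0}I(xt)m(t)dt\le x^{-3/2}M$. By Minkowski's integral inequality,
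$$\int_0^{t_0}\frac{w(t)}{t^2}m(t)\,dt\le\Big(\frac12\int_0^1x^{-3/4}dx\Big)^2M=4M.$$
Therefore $a(\lambda)M-C_0\le(a(\lambda)-\eta/2)M$, that is, $M\le2C_0/\eta$.

Letting $N\to\infty$ gives $\int_0^{t_0}I(t)t^{-\lambda}dt<\infty$. Since $I$ is nonincreasing, $I(t)=O(t^{\lambda-1})$. This contradicts Lemma 6 because $\lambda>s$, and part 1 is proved.

**Step 3: regular variation implies convergence.** Suppose that $I$ is regularly varying. By (F2), (F4) and Lemma 6, its index is $s-1$. Then $\bar\alpha\to a(s)$, and
$$\sqrt{w(t)}\le\frac12\int_0^t\sqrt I\sim\frac{L}{1+s}.$$
All the remainders in Proposition 5 are thus $o(L^2)$. By (6), $w'(t)=(a(s)+o(1))\,tI(t)$ almost everywhere. Since $w(0)=0$, integration and (F4) give $w\sim a(s)L^2/(1+s)$. Inserting this in (4) proves (7), hence $\alpha^*\to a(s)$. By (5), $\hat\alpha\to a(s)$ as well.

**Step 4: convergence implies regular variation.** Suppose that $\alpha^*$ converges. By part 1, its limit is $a(s)\in(0,1)$. Take any sequence $t_n\to0$ in $\mathcal T$, and let $f_n(x)=I(xt_n)/I(t_n)$. By (8) for $x\le1$, and by (F3) for $x\ge1$,
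$$\sqrt{w(xt_n)}\le(4+x)L(t_n).$$
Since $L(xt_n)\le2\sqrt{w(xt_n)}$, the nonincreasing functions $f_n$ are uniformly bounded on compact subsets of $(0,\infty)$. By Helly's theorem, a subsequence converges pointwise to some $f\ge0$ with $f(1)=1$.

Apply (4) at time $xt_n$, divide by $L(t_n)^2$ and pass to the limit. We find that $a(s)$ minimizes
$$\alpha\mapsto\alpha^2x^2f(x)-2\alpha x\int_{x/2}^xf$$
over $[0,1]$. As $a(s)$ is an interior point,
$$a(s)\,xf(x)=\int_{x/2}^xf\qquad\text{for all }x>0.$$
So $f$ is continuous, and $F(z)=e^{(1-s)z}f(e^z)$ satisfies $F=F*k$ for the probability density $k(y)=e^{-sy}\mathbf 1_{[0,\log2]}(y)/a(s)$. By (F5), $F$ is constant, so $f(x)=x^{s-1}$. Since the sequence was arbitrary,
$$I(xt)/I(t)\to x^{s-1}\qquad\text{as }t\to0\text{ in }\mathcal T.\tag{17}$$
By monotonicity, this convergence is locally uniform in $x$.

It remains to remove the restriction to $\mathcal T$. Along $\mathcal T$, we have $L(2t)/L(t)\to2^{(1+s)/2}>5/4$. For small $t\in\mathcal T$, (F3) then gives
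$$\sqrt{w(2t)}\le\sqrt{w(t)}+\tfrac12L(t)\le\tfrac52L(t)\le2L(2t),$$
so $2t\in\mathcal T$. Since $\mathcal T$ accumulates at $0$, it meets $[t/2,t]$ at some point $t'$ for every small $t$. Applying (17) at $t'$ to both $I(xt)/I(t')$ and $I(t)/I(t')$ shows that $I(xt)/I(t)\to x^{s-1}$. This proves part 2.

**Step 5: the set of limits.** By part 1, every limit lies in $a([0,1])=[1/2,\log2]$. Gaussians give $s=1$, and Appendix C gives a regularly varying example for each $s\in[0,1)$. ∎

### B.5 Proofs of Proposition 8 and Corollary 9

*Proposition 8.* Apply (2) at $\alpha=\hat\alpha$, or let $\alpha\uparrow1$ if $\hat\alpha=1$. This gives $|\hat\alpha-\beta|L\le D_\beta$ for all $\beta\in[0,1]$. Hence $D_{\hat\alpha}\le D_\beta+|\hat\alpha-\beta|L\le2D_\beta$.

If $\alpha^*\in(0,1)$, take a coupling optimal for $\alpha^*$. Then $c(\beta)\ge D_\beta^2\ge c(\alpha^*)$ on $[0,1]$, so the parabola $c$ has its vertex at $\alpha^*$. Thus
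$$D_{\hat\alpha}^2\le c(\hat\alpha)=D_{\alpha^*}^2+(\hat\alpha-\alpha^*)^2L^2\le2D_{\alpha^*}^2.$$

For the sample bound, completing the squares in (12) gives
$$-\frac{\|X-\varphi_1(Y)\|^2}{2(1-\alpha)}\le\psi_\alpha(X)-\psi_\alpha(\varphi_\alpha(Y))\le\frac{\|X-Y\|^2}{2\alpha}.$$
We have $\mathbb E\|X-Y\|^4\le3d^2t^2$. Since $X-\varphi_1(Y)=\mathbb E[B_t|Y]-B_t$, we also have $\mathbb E\|X-\varphi_1(Y)\|^4\le48d^2t^2$. Hence, for $\lambda>0$ and $\alpha\in[\lambda,1-\lambda]$,
$$\operatorname{Var}g_n(\alpha)\le\frac{51d^2t^2}{4n\lambda^2}.$$
By (1) and (10), $g_n$ is nonincreasing. If $\hat\alpha_n>\hat\alpha+2\lambda$, then $\alpha=\hat\alpha+\lambda$ lies in $[\lambda,1-\lambda]$ and $g_n(\alpha)\ge0$, whereas $g(\alpha)\le-\lambda L^2/2$ by Lemma 1. The case $\hat\alpha_n<\hat\alpha-2\lambda$ is symmetric. By Chebyshev's inequality,
$$\mathbb P(|\hat\alpha_n-\hat\alpha|>2\lambda)\le\frac{102\,d^2t^2}{n\lambda^4L^4}.$$
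Choose $\lambda$ so that the right side equals $\delta$, and use $D_{\hat\alpha_n}\le D_{\hat\alpha}+|\hat\alpha_n-\hat\alpha|L$. ∎

*Corollary 9.* Apply (4) to the data $X_{\kappa t}$ with noise variance $(1-\kappa)t$. The corresponding $\varepsilon$ tends to $0$ by Lemma 4. The step length is $(1-\kappa)t\sqrt{I(t)}$, and $W_2(\mu_{\kappa t},\mu_t)=O(t\sqrt{I(t)})$ by (F3) and (F4). The remainder is therefore negligible relative to the squared step length. The corresponding $\bar\alpha$ is
$$\frac1{(1-\kappa)tI(t)}\int_{(1+\kappa)t/2}^tI,$$
which has the stated limit.

For $s<1$, this limit exceeds $1/2$. For all $s$, it is at most its value at $s=0$, which is
$$\frac1{1-\kappa}\int_{\sqrt\kappa}^1\frac{2x}{1+x^2}\,dx<\frac{1-\sqrt\kappa}{1-\kappa}=\frac1{1+\sqrt\kappa}.$$
In particular the limit lies in $(0,1)$, so the minimizers converge to it. ∎

## Appendix C. Examples

We work in dimension one. Appending independent standard Gaussian coordinates adds a bounded term to $I$, so the first example extends to every dimension. We write $\gamma_\theta$ for the density of $\mathcal N(0,\theta)$.

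**Every exponent $s\in[0,1)$ occurs.** Let $(\xi_n)$ be independent uniform signs, $b_n=n^{-1/2-s}(\log n)^{-2}$, and
$$F(x)=1+\eta\sum_{n\ge2}\xi_nb_n\cos nx.$$
By the Paley–Zygmund theorem, such a series almost surely converges uniformly when $\sum b_n^2(\log n)^2<\infty$ (Zygmund, 1959, Chapter V, §8), as is the case here. For each $k\ge1$, the products $(\xi_n\xi_{n+k})_n$ are independent uniform signs, so their partial sums are almost surely $O(n^{2/3})$. Fix a realization with all these properties, and choose $\eta>0$ such that $F\ge1/2$. Then $p\propto\gamma_1F$ satisfies Assumption A.

Let $F_\theta=F*\gamma_\theta$, $c_n(\theta)=nb_ne^{-\theta n^2/2}$ and $S(\theta)=\sum_nc_n(\theta)^2$. Comparison with an integral gives $S(\theta)\sim C_s\,\theta^{s-1}(\log(1/\theta))^{-4}$ with $C_s>0$, so $S(\theta)\to\infty$. The periodic function $(F_\theta')^2/\eta^2$ has mean $S(\theta)/2$. By summation by parts, its $k$-th cosine coefficient is
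$$\sum_n\xi_n\xi_{n+k}c_n(\theta)c_{n+k}(\theta)+O_k(1)=O_k\Big(1+\sum_nn^{-1/3}c_n(\theta/2)^2\Big)=o(S(\theta)).$$
Thus the positive measures $(F_\theta')^2dx/S(\theta)$ converge weakly on the circle to $\frac12\eta^2dx$.

With $\theta=t/(1+t)$, we have $p_t(y)\propto\gamma_{1+t}(y)F_\theta(y/(1+t))$, with a constant independent of $t$. The Gaussian part of the score is bounded in $L^2(\mu_t)$, and $F_\theta\to F$ uniformly. The weak convergence above therefore gives $I(t)\sim C'S(\theta)$ with $C'>0$. So $I$ is regularly varying with index $s-1$.

**Generalized Gaussians.** Let $p(x)\propto e^{-|x|^b}$ with $0<b<1/2$, so that $\log p$ is uniformly continuous. As $t\to0$,
$$t^{(1-b)/2}p_t'(\sqrt t\,z)\to-b\,p(0)\,\mathbb E\big[\operatorname{sign}(z+Z)|z+Z|^{b-1}\big].$$
The left side is bounded by a multiple of the square-integrable function $(1+|z|)^{b-1}$. On $[-1,1]$, $p_t$ converges uniformly to $p>0$.

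For $|y|>1$, the score is uniformly bounded. Indeed, $|p'|\le Cp$ outside $[-\frac12,\frac12]$, and that interval contributes at most $C\gamma_t(|y|-\frac12)\le C'p_t(y)$ to $|p_t'(y)|$. Dominated convergence now gives $I(t)\sim C_b\,t^{b-1/2}$ with $C_b>0$, so $s=b+1/2$.

**The uniform law on $[0,1]$.** Let $T$ be the distribution function of $Y$. Since $\varphi_\alpha$ is nondecreasing, $D_\alpha^2=\mathbb E(T(Y)-\varphi_\alpha(Y))^2$. By integration by parts, this parabola has its vertex at $(1-\int p_t^2)/(tI(t))$.

We have $\int p_t^2=\mathbb E(1-|B_{2t}|)_+$, so the numerator is equivalent to $2\sqrt{t/\pi}$. Let $\Phi$ be the standard Gaussian distribution function. Then $p_t(y)=\Phi(y/\sigma)-\Phi((y-1)/\sigma)$, and rescaling at the two endpoints gives $I(t)\sim2t^{-1/2}\int\gamma_1^2/\Phi$. Hence $s=1/2$ and
$$\alpha^*\to\Big(\sqrt\pi\int\gamma_1^2/\Phi\Big)^{-1}\approx0.625,$$
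whereas $a(1/2)=2-\sqrt2\approx0.586$.
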